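# Exact Minimax Asymptotics for Goodness-of-Fit Tests with Separation in $L_p$

Claude

*Autonomous unpublished manuscript*

We determine, with its exact constant, the smallest $L_p$-distance at which a regression function can be distinguished from zero. The design is evenly spaced, the errors are normal with known variance, and the alternatives satisfy $\|g^{(m)}\|_q\le R$, where $m\ge1$ is an integer and $1<q\le\infty$. All exponents $1\le p<\infty$ are covered except $p=(4m+1)/(2m+1/q)$. For the class $q=2$ underlying spline smoothing, the exception is the known case $p=2$. The constants are the values of three extremal problems on the real line.

## 1. INTRODUCTION

We study how small a departure from a hypothesized regression curve can be detected when departures are measured by an $L_p$-norm. After the hypothesized curve is subtracted, the data are

$$y_i=g(i/n)+\xi_i,\qquad 1\le i\le n. \tag{1.1}$$

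We test $g=0$ against

$$\mathcal G(\rho)=\{g\in W^{m,q}[0,1]:\ \|g^{(m)}\|_q\le R,\ \|g\|_p\ge\rho\}.$$

The choice $m=q=2$ bounds the roughness penalty of the cubic smoothing spline, and $q=\infty$ gives the Hölder classes of integer order. Let $\beta_n(\rho)$ be the infimum, over all randomized tests of level $\alpha$, of the largest type II error probability on $\mathcal G(\rho)$.

Horváth [8] proved that $L_p$-norms of cubic smoothing splines are asymptotically normal. His motivation was goodness-of-fit testing, where orders of magnitude do not suffice, and he recalled the case for $p=1$ made by Devroye and Györfi [3]. A limit law calibrates one test. It leaves open what power can be achieved against $L_p$-alternatives and which statistic achieves it. These questions amount to finding the limit of $\beta_n(\rho_n)$.

For the order of the critical radius we refer to Ingster [9], Lepski and Spokoiny [14], and Ingster and Suslina [11]. Ermakov [5] found the exact asymptotics for $p=q=2$; see [10, 12] for extensions. Lepski and Tsybakov [15] solved the case $p=\infty$; see also [4]. There is also an exact theory for alternatives defined by weighted $\ell_p$-norms of coefficients [9, 11]. Outside Hilbert space, function norms can be compared with such norms only up to constant factors, so for $\mathcal G(\rho)$ this theory gives rates. Recent results for function norms, such as [2], also hold up to constants. We know of no exact result for $\mathcal G(\rho)$ with finite $p$ other than $p=q=2$.

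We use the following conditions throughout.

**C1.** The $\xi_i$ are independent $N(0,\sigma^2)$ r.v.'s, and $\sigma>0$ is known.

**C2.** The integer $m\ge1$ and the numbers $1\le p<\infty$, $1<q\le\infty$, $R>0$, $0<\alpha<1$ are fixed.

Let $\Phi$ be the standard normal distribution function, $\Phi(z_\alpha)=1-\alpha$, and

$$p_1=\frac{4m+1}{2m+1/q},\qquad p_2=(2m+1)q.$$

Write $\tau_tf=f(\cdot-t)$. Let $\mathcal F(T,B)$ be the set of $f\in W^{m,q}(\mathbb R)$ that vanish outside $[0,T]$ and satisfy $\|f^{(m)}\|_q\le B$. It is compact in the uniform norm. A *mixture* is a finite Borel measure $\Pi$ on some $\mathcal F(T,B)$, not concentrated at $0$. One may think of $\Pi(df)$ as the number of bumps of shape $f$ per unit length. The mixture is *packable* if, for some such $T$, its total mass is at most $1/T$. Put

$$P(\Pi)=\Big(\int\|f\|_p^p\,\Pi(df)\Big)^{1/p},\qquad Q(\Pi)=\Big(\int\|f^{(m)}\|_q^q\,\Pi(df)\Big)^{1/q},$$

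with an essential supremum if $q=\infty$. With $\Theta_1(x)=x^2/2$ and $\Theta_2(x)=\cosh x-1$, let

$$\mathcal E_i(\Pi,\Pi')=\iiint\Theta_i(\langle f,\tau_tf'\rangle)\,dt\,\Pi(df)\,\Pi'(df'),\qquad \mathcal E_i(\Pi)=\mathcal E_i(\Pi,\Pi).$$

We need the exponents

$$\gamma_1=\frac1{4m+1},\quad \gamma_2=\frac{1-1/p}{2m+1-1/q},\quad \gamma_3=\frac{1-2/p}{2m+1-2/q},\quad \delta_1=\frac{2m}{4m+1},\quad \delta_2=\frac1p-\frac{\gamma_2}q .$$

The first two constants are

$$K_i=\sup_\Pi\frac{P(\Pi)}{\mathcal E_i(\Pi)^{\delta_i/2}\,Q(\Pi)^{\gamma_i}},\qquad i=1,2, \tag{1.2}$$

where $\Pi$ runs over packable mixtures if $i=1$ and over all mixtures if $i=2$. The third, $K_3$, is the best constant in the Gagliardo–Nirenberg inequality

$$\|f\|_p\le K_3\|f\|_2^{1-\gamma_3}\|f^{(m)}\|_q^{\gamma_3},\qquad f\in L_2(\mathbb R),\ f^{(m)}\in L_q(\mathbb R). \tag{1.3}$$

All three depend only on $m,p,q$.

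**THEOREM 1.** *Suppose that C1 and C2 hold and $1\le p<p_1$. Then $0<K_1<\infty$. If $u>0$ and*

$$\rho_n\sim K_1u^{\delta_1}R^{\gamma_1}(\sigma^2/n)^{(1-\gamma_1)/2},$$

*then $\beta_n(\rho_n)\to\Phi(z_\alpha-u)$.*

Theorem 1 includes separation in $L_1$ for all our classes, and separation in $L_2$ for the Hölder classes of integer order.

**THEOREM 2.** *Suppose that C1 and C2 hold and $p_1<p<p_2$. Then $0<K_2<\infty$. If $u>0$ and*

$$\rho_n\sim K_2u^{\delta_2}R^{\gamma_2}(\sigma^2/n)^{(1-\gamma_2)/2},$$

*then $\beta_n(\rho_n)\to\Phi(z_\alpha-u)$.*

From $p_2$ on, the normal power curve is replaced by a jump.

**THEOREM 3.** *Suppose that C1 and C2 hold, $q<\infty$, and $p_2\le p<\infty$. Let $c>0$ and*

$$\rho_n\sim c\,K_3R^{\gamma_3}\Big(\frac{2\sigma^2\log n}{(2m+1-2/q)\,n}\Big)^{(1-\gamma_3)/2}.$$

*Then $\beta_n(\rho_n)\to1-\alpha$ if $c<1$, and $\beta_n(\rho_n)\to0$ if $c>1$.*

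For the cubic spline class $m=q=2$ we have $p_1=2$ and $p_2=10$. The theorems and their proofs give the following picture.

| Range | Critical radius | Hardest alternatives |
|---|---|---|
| $1\le p<2$ | $K_1u^{4/9}R^{1/9}(\sigma^2/n)^{4/9}$ | a weak stationary signal |
| $2<p<10$ | $K_2u^{(10-p)/(9p)}R^{(2p-2)/(9p)}(\sigma^2/n)^{(7p+2)/(18p)}$ | many isolated bumps |
| $10\le p<\infty$ | $K_3R^{(p-2)/(4p)}\big(\sigma^2\log n/(2n)\big)^{(3p+2)/(8p)}$ | one bump |

The constant $K_1$ has another description. Let $\mathcal X$ be the class of nonzero stationary processes $X$, with paths locally in $W^{m,q}$, such that $X(0)$ and $\|X^{(m)}\|_{L_q[0,1]}$ are bounded r.v.'s and $r_X(t)=EX(0)X(t)$ is square integrable. Put $P_X=(E|X(0)|^p)^{1/p}$ and $Q_X=(E\int_0^1|X^{(m)}|^q)^{1/q}$, again with an essential supremum if $q=\infty$.

**PROPOSITION.** *Suppose that C2 holds and $p<p_1$. Then*

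$$K_1=\sup_{X\in\mathcal X}\ P_X\Big(\frac12\int r_X^2\Big)^{-\delta_1/2}Q_X^{-\gamma_1}. \tag{1.4}$$

*If $q=2$, and $U$ is uniform on $[0,2\pi]$, then*

$$\sqrt2\,(E|\cos U|^p)^{1/p}K_*\le K_1<K_*,\qquad K_*=\Big(\frac{(4m+1)^{1+1/(2m)}}{\pi(2m+1)}\Big)^{m/(4m+1)}. \tag{1.5}$$

Here $K_*$ is Ermakov's constant for $p=q=2$. Thus, for $q=2$, detection in $L_1$ has the same rate as detection in $L_2$, but a strictly smaller constant. For $m=q=2$ and $p=1$ we get $0.898<K_1<0.999$.

We have no closed form for $K_1$ or $K_2$. For $m=1$, the constant $K_3$ was computed by Sz.-Nagy [17]. We do not treat $p=p_1$, and our tests may depend on all the parameters of the problem.

The tests for Theorems 1 and 2 combine a screening step with the integral of a local polynomial function of the data. In Theorem 1 this function is quadratic, even when $p=1$. Theorem 3 uses a multiscale scan.

Several ideas are borrowed. Minimizing a Hilbert norm over priors, reading a test off the minimizer, and the kernel $\cosh x-1$ come from the sequence space theory [9, 11]. Hermite polynomials are used as in [13], and the scan is of the kind used in [4, 15]. Lemma 5 draws on the maximal function method of Hedberg [6] and on concentration compactness [16].

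The new difficulty is that no system of coordinates diagonalizes the two norms and the noise. We get around it by showing that every alternative which survives screening, viewed through a sliding window, is itself a mixture in a fixed compact convex set.

## 2. PROOFS

We refer to the settings of Theorems 1, 2, 3 as Cases 1, 2, 3, and we drop the index from $K,\gamma,\delta,\Theta,\mathcal E$. The letter $C$ denotes constants that depend neither on $n$ nor on the signal.

For $s>1$ the embedding $W^{m,s}[0,1]\subset C^{m-1}[0,1]$ is compact. Hence, for every $\eta>0$,

$$\|f\|_{C^{m-1}[0,1]}\le\eta\|f^{(m)}\|_{L_s[0,1]}+C_\eta\|f\|_{L_1[0,1]}. \tag{2.1}$$

Given a small $\eta$, fix a smooth $\chi_0$ with support in $(0,1)$ such that $0\le\chi_0\le1$ and $\chi_0=1$ on $[\eta,1-\eta]$. Put $\chi=\chi_0(\cdot/T)$. Leibniz' rule, (2.1) and a change of scale give, for $s\ge1$,

$$\|(\chi f)^{(m)}\|_q\le(1+\eta)\|f^{(m)}\|_{L_q[0,T]}+C_\eta T^{-m+1/q-1/s}\|f\|_{L_s[0,T]}. \tag{2.2}$$

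We first pass to white noise, following Brown and Low [1]. If $\|g^{(m)}\|_q\le R$, then $g$ is within uniform distance $R$ of a polynomial of degree less than $m$. So there is a $C$ such that $\|g\|_\infty>C$ implies $n^{-1}\sum g(i/n)^2\ge1$ for large $n$. The test $n^{-1}\sum y_i^2>\sigma^2+1/2$ detects all such $g$, with both errors tending to zero.

The other functions satisfy $\|g'\|_q\le C$. If $\bar g=g(i/n)$ on $((i-1)/n,i/n]$, then

$$n\|g-\bar g\|_2^2\le\sum_i\Big(\int_{(i-1)/n}^{i/n}|g'|\Big)^2\le n^{1/q-1}\|g'\|_q\|g'\|_1\to0 .$$

Let $\varepsilon=\sigma n^{-1/2}$. By sufficiency, (1.1) is equivalent to observing $\bar g\,dx+\varepsilon\,dW$. By the last display, replacing $\bar g$ by $g$ changes the law by $o(1)$ in total variation, uniformly. We may therefore work with $g\,dx+\varepsilon\,dW$, provided that our lower bounds use uniformly bounded functions $g$.

Next we change the scale. Put

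$$(a,V)=(N^{-1/4},N),\qquad(1,N^{1/2}),\qquad((2\log N)^{1/2},1)$$

in Cases 1, 2, 3, respectively. Define the real number $N\to\infty$ by $\varepsilon aN^{m+1/2}(V/N)^{1/q}=R$. Write $g(x)=\varepsilon aN^{1/2}F(Nx)$ and $|F|_s=V^{-1/s}\|F\|_{L_s[0,N]}$. The observation becomes

$$dY=aF\,dt+dW\quad\text{on }[0,N],$$

and the alternative becomes

$$|F^{(m)}|_q\le1,\qquad|F|_p\ge A. \tag{2.3}$$

In Cases 1 and 2 we have $\rho=AR^\gamma\varepsilon^{1-\gamma}$ and

$$a^2V=N^{1/2}. \tag{2.4}$$

In Case 3 we have $\rho=AR^\gamma(\varepsilon a)^{1-\gamma}$ and $\log N\sim\log n/(2m+1-2/q)$. In all cases $\varepsilon aN^{1/2}\to0$, so bounded $F$ give bounded $g$.

Let $b_N(A)$ be the minimax type II error for (2.3). By monotonicity in $A$, it suffices to prove for fixed $A>0$ that

$$b_N(A)\to\Phi\big(z_\alpha-(A/K)^{1/\delta}\big)\qquad\text{in Cases 1 and 2}, \tag{2.5}$$

and that in Case 3 the limit is $1-\alpha$ for $A<K$ and $0$ for $A>K$.

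Let $H_l(x;v)$ be the Hermite polynomials, defined by $\sum_lH_l(x;v)z^l/l!=\exp(zx-vz^2/2)$. Write $Y(\varphi)=\int\varphi\,dY$. For an even integer $r\ge2$ and a finite measure $\nu$ on $L_2[0,N]$, put

$$\theta_r(x)=\sum_{l=2,4,\dots,r}\frac{x^l}{l!},\qquad \mu=\int\theta_r(a\langle F,\varphi\rangle)\,\nu(d\varphi),$$

$$S=\int\sum_{l=2,4,\dots,r}\frac{H_l(Y(\varphi);\|\varphi\|_2^2)}{l!}\,\nu(d\varphi).$$

Let $S^0$ be the same expression with $W$ in place of $Y$. It has mean zero, and the orthogonality of Hermite polynomials gives

$$E(S^0)^2=\sum_{l=2,4,\dots,r}\frac1{l!}\Big\|\int\varphi^{\otimes l}\,\nu(d\varphi)\Big\|_2^2 . \tag{2.6}$$

**LEMMA 1.** *Let $\nu=\nu_1+\dots+\nu_k$. Suppose that $\nu_i$ has mass at most $C_1$ and is carried by functions with $\|\varphi\|_2\le C_1$ supported in an interval $J_i$. Suppose also that each $J_i$ meets at most $C_1$ of the others. Then $S=S^0+\mu+Z$, where*

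$$E(S^0)^2\le Ck,\qquad EZ^2\le C(\mu+\mu^{2-2/r}),$$

*and $C$ depends only on $C_1$ and $r$.*

*Proof.* Put $y=a\langle F,\varphi\rangle$ and expand

$$H_l(W(\varphi)+y;v)=\sum_{j=0}^l\binom lj y^jH_{l-j}(W(\varphi);v).$$

The terms with $j=0$ give $S^0$, those with $j=l$ give $\mu$, and the rest have mean zero. Let $S_i^0,\mu_i,Z_i$ be the contributions of $\nu_i$. The inequalities of Minkowski and Hölder give $E(S_i^0)^2\le C$ and

$$(EZ_i^2)^{1/2}\le C\int(|y|+|y|^{r-1})\,d\nu_i\le C(\mu_i^{1/2}+\mu_i^{1-1/r}).$$

Contributions of disjoint intervals are independent. It remains to sum over $i$, using $2-2/r\ge1$. ∎

Let $j_0=\lfloor\log_2N\rfloor$. For $j\ge-j_0$, divide $[0,N]$ into $n_j=2^{j_0+j}$ equal *cells of level $j$*. Their length is of order $2^{-j}$. Let $\pi_j$ be the orthogonal projection onto the piecewise polynomials of degree less than $m$ on these cells. We use the orthonormal basis of this space formed by Legendre polynomials on single cells. On a cell of length $h$,

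$$\|F-\pi_jF\|_s\le Ch^m\|F^{(m)}\|_s,\qquad\|F-\pi_jF\|_\infty\le Ch^{m-1/s}\|F^{(m)}\|_s . \tag{2.7}$$

The next lemma is the screening step. It is here that the ranges of $p$ enter.

**LEMMA 2.** *In Cases 1 and 2 there are exponents $0<s_-<p<s_+$ with the following property. For every $\eta>0$ there are a constant $C_0$ and tests of level $\eta$ whose type II error is at most $\eta$ at every $F$ that satisfies $|F^{(m)}|_q\le1$ and violates*

$$V^{-1}\int_0^N(|F|^{s_-}+|F|^{s_+})\le C_0. \tag{2.8}$$

*Proof.* Fix a large even $r$. Let $S_j$ and $\mu_j$ correspond to counting measure on the basis of level $j$. We reject if $S_j>M(1+|j|)n_j^{1/2}$ for some $j$. By Lemma 1 the level is at most $CM^{-2}$. If $\mu_j>2M(1+|j|)n_j^{1/2}$ for some $j$, Chebyshev's inequality bounds the type II error by $C(M^{-2}+M^{-2/r})$. Choose $M$ so that both bounds are below $\eta$.

It remains to derive (2.8) when $\mu_j\le2M(1+|j|)n_j^{1/2}$ for all $j$. By (2.4) and the equivalence of norms on polynomials,

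$$|\pi_jF|_s\le C(1+|j|)\,2^{j(1-1/s)/2} \tag{2.9}$$

for $s=2$ in Case 1, and for all $2\le s\le r$ in Case 2. The polynomial $\pi_{-j_0}F$ satisfies

$$|\pi_{-j_0}F|_s\le C(N/V)^{1/s-1/2}N^{-1/4}\log N,$$

which is bounded for every $s>1$.

For $j>-j_0$ let $d_j=\pi_jF-\pi_{j-1}F$. These functions obey the bounds in (2.9), and (2.7) gives $|d_j|_q\le C2^{-jm}$. If $q\ne2$ and $s$ lies between $2$ and $q$, Hölder's inequality yields

$$|d_j|_s\le C(1+|j|)\,2^{je(s)}.$$

Here $e$ is affine in $1/s$, with $e(2)=1/4$ and $e(q)=-m$. Its zero is $s=p_1$.

In Case 1 the norms $|\cdot|_s$ increase with $s$. Take $s_+=s\in(p,p_1)$ close to $p_1$.

- For $j\ge0$, use $|d_j|_s\le|d_j|_q$ if $q\ge2$, and $e(s)<0$ if $q<2$.
- For $j<0$, use $|d_j|_s\le|d_j|_2$ if $q\le2$, and $e(s)>0$ if $q>2$.

Thus $\sum_j|d_j|_s\le C$, and (2.8) holds with any $s_-\in(0,p)$.

In Case 2 take any $s\in(p_1,p_2)$.

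- For $j<0$, use (2.9) if $s\ge2$. If $s<2$, then $q<p_1<s<2$ and $e(s)>0$.
- For $j\ge0$ and $s\le q$, we have $2<p_1<s\le q$ and $e(s)<0$.
- For $j\ge0$ and $s>q$, interpolate between $q$ and $r$. As $r\to\infty$, the exponent of $2^j$ tends to $(1-p_2/s)/2<0$.

Hence $|F|_s\le C$ if $r$ is large enough. Apply this with $p_1<s_-<p<s_+<p_2$. ∎

We turn to the lower bound.

**LEMMA 3.** *In Cases 1 and 2 we have $0<K<\infty$ and*

$$\liminf b_N(A)\ge\Phi\big(z_\alpha-(A/K)^{1/\delta}\big).$$

*Proof.* Let $\Pi$ be a mixture on $\mathcal F(T,B)$, of mass at most $1/T$ in Case 1, with $P(\Pi)>A$ and $Q(\Pi)<1$. We first show that

$$\liminf b_N(A)\ge\Phi\big(z_\alpha-\mathcal E(\Pi)^{1/2}\big). \tag{2.10}$$

Take a large integer $k$. Place $\lfloor N/((k+1)T)\rfloor$ blocks of length $(k+1)T$ side by side in $[0,N]$, and set $F=0$ outside them. We draw $F$ independently on the blocks, and describe its law on the first one. Let $\nu$ be the image of $dt\,\Pi(df)$, $0\le t\le kT$, under $(t,f)\mapsto\tau_tf$.

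In Case 1, draw $U$ uniformly from $[0,T]$. In each slot $[U+(i-1)T,U+iT]$, $1\le i\le k$, put a translate of $\pm f$. The signs are symmetric, $f$ has law $T\Pi$ with the missing mass placed at $0$, and all choices are independent. Then $E(F\otimes F)=\int\varphi\otimes\varphi\,d\nu$ on the block.

In Case 2, put $F=\pm\varphi$, where the sign is symmetric and $\varphi$ has law $N^{-1/2}\nu$ with the missing mass placed at $0$.

In both cases the integral of $|F|^p$ over a block is bounded and has mean $(V/N)kTP(\Pi)^p$. By Chebyshev's inequality, $|F|_p^p\to kP(\Pi)^p/(k+1)$ in probability. The same argument applies to $|F^{(m)}|_q^q$ if $q<\infty$, while $|F^{(m)}|_\infty\le Q(\Pi)$ a.s. if $q=\infty$. So for large $k$ the prior probability of (2.3) tends to one.

Under the null hypothesis, the likelihood ratio of one block is

$$E_F\exp\big(aW(F)-a^2\|F\|_2^2/2\big)=1+\sum_{l=2,4,\dots}\frac{a^l}{l!}E_FH_l(W(F);\|F\|_2^2)=1+N^{-1/2}\zeta_N,$$

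where $E_F$ averages over the prior and $E\zeta_N=0$. In Case 2, $\zeta_N$ does not depend on $N$. In Case 1, the terms with $l\ge4$ contribute $O(N^{-1/2})$ to $\zeta_N$ in $L_2$. Thus in both cases $\zeta_N\to\zeta$ in $L_2$, where

$$E\zeta^2=\iint\Theta(\langle\varphi,\varphi'\rangle)\,d\nu\,d\nu\le kT\,\mathcal E(\Pi).$$

Expanding the logarithm and applying the central limit theorem, we see that the total log-likelihood ratio converges in law to $N(-v^2/2,v^2)$, with $v^2=E\zeta^2/((k+1)T)\le\mathcal E(\Pi)$. The Neyman–Pearson lemma and Le Cam's third lemma give (2.10).

Now we rescale mixtures. In Case 1, replace $f$ by $cf(\cdot/\ell)$ and divide the measure by $\ell$. This preserves packability and multiplies $P,Q,\mathcal E$ by

$$c,\qquad c\ell^{-m},\qquad c^4\ell .$$

In Case 2, replace $f$ by $\ell^{-1/2}f(\cdot/\ell)$ and multiply the measure by $c\ell^{-1/2}$. The factors are then

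$$c^{1/p}\ell^{(1/p-1)/2},\qquad c^{1/q}\ell^{(1/q-1)/2-m},\qquad c^2 .$$

In both cases the ratio in (1.2) is unchanged. Also, $(P,Q)$ can be given any positive values; in Case 2 this uses $p\ne p_2$. Take the ratio close to $K$, $P$ just above $A$, and $Q$ just below $1$. Then (2.10) gives the asserted bound, with right side $1-\alpha$ if $K=\infty$.

Finally, apply Lemma 2 with $\eta<\min(\alpha,1-\alpha)$. Since (2.8) implies $|F|_p^p\le C_0$, we get $b_N(A)\le\eta$ for $A^p>C_0$. So $K$ is finite, and it is plainly positive. ∎

The next lemma turns each signal that survives screening into a mixture. For $0\le t\le N-T$ put $F_t=\chi\cdot F(t+\cdot)$. Let $\lambda$ be the measure $dt/(TV)$ on $[0,N-T]$.

**LEMMA 4.** *Consider Case 1 or 2. Given $C_0$ and $\eta'>0$, there are $T,\chi,B,M$ such that the following holds for large $N$. If $|F^{(m)}|_q\le1$ and (2.8) holds, then there is a Borel set $G\subset[0,N-T]$ for which the image $\Pi_F$ of $\lambda|_G$ under $t\mapsto F_t$ is carried by $\mathcal F(T,B)$, has mass at most $M$, and satisfies*

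$$P(\Pi_F)\ge|F|_p-\eta',\qquad Q(\Pi_F)\le1+\eta'.$$

*In Case 1 we may take $M=1/T$.*

*Proof.* Let $\eta$ be small. We choose constants in the order $H,c,L,T,B_0$, with $T,B_0\ge1$. Put

$$x_t=\|F\|_{L_p[t,t+T]},\qquad w_t=\|F^{(m)}\|_{L_q[t,t+T]},$$

$$G=\{t:\ c\le x_t\le LT^{1/p},\ w_t\le B_0\}.$$

Fubini's theorem gives $\int x_t^p\,d\lambda\le C_0$ and $\|w\|_{L_q(\lambda)}\le1$. In particular $\lambda(G)\le C_0c^{-p}$. In Case 1 we also have $\lambda(G)\le1/T$.

Call a point *moderate* if $1/H\le|F|\le H$ there. By (2.8), we can choose $H$ so that the other points contribute at most $\eta$ to $|F|_p^p$. They then contribute at most $\eta$ to $\int x_t^p\,d\lambda$. Moderate points contribute at most $TH^p$ to each $x_t^p$. We bound their contribution to $\int_{G^c}x_t^p\,d\lambda$ in three parts.

- *The set $x_t<c$.* Applying (2.1) on unit intervals gives $\sup_{[t,t+T]}|F|\le w_t/(2H)+C_Hx_t$. If $c<1/(2HC_H)$, such a window contains moderate points only when $w_t>1$. As $\lambda\{w_t>1\}\le1$, the contribution is at most $c^p$.
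- *The set $x_t>LT^{1/p}$.* Its measure is at most $C_0/(L^pT)$, so the contribution is at most $C_0H^p/L^p$.
- *The set $w_t>B_0$.* The contribution is at most $TH^pB_0^{-q}$, and it is zero if $q=\infty$.

Choose $c$ and $L$ so that the first two bounds are below $\eta$. Once $T$ is fixed, choose $B_0$ to do the same for the third. Then $\int_{G^c}x_t^p\,d\lambda\le4\eta$, and so

$$P(\Pi_F)^p\ge(1-2\eta)V^{-1}\int_T^{N-T}|F|^p-4\eta .$$

The two end intervals contribute at most $\eta+2TH^p/V$ to $|F|_p^p$. Since $V\to\infty$, for large $N$ we have $P(\Pi_F)^p\ge|F|_p^p-(2C_0+6)\eta$.

On $G$, use the upper bound for $x_t$ if $q\ge p$ and the lower bound if $q<p$. This gives $\|x\|_{L_q(G,\lambda)}\le CT^{(1/p-1/q)_+}$, with $C$ independent of $T$ and $B_0$. By (2.2) with $s=p$,

$$Q(\Pi_F)\le1+\eta+CT^{-m+(1/q-1/p)_+}.$$

The exponent is negative, so we can fix $T$ with $Q(\Pi_F)\le1+2\eta$. By (2.2) again, $\|F_t^{(m)}\|_q$ is bounded on $G$ by a constant $B$. It remains to take $\eta$ small enough. ∎

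*Proof of Theorems 1 and 2.* By Lemma 3, only the upper bound in (2.5) is left. For a mixture $\Pi$ define

$$\Gamma_l^\Pi(x_1,\dots,x_l)=\iint\prod_{i=1}^lf(x_i-t)\,dt\,\Pi(df).$$

This function is invariant under a common shift of its arguments. By Fubini's theorem,

$$\mathcal E(\Pi,\Pi')=\sum_l\frac1{l!}\int_{\mathbb R^{l-1}}(\Gamma_l^\Pi\,\Gamma_l^{\Pi'})(0,x_2,\dots,x_l)\,dx_2\cdots dx_l, \tag{2.11}$$

where $l=2$ in Case 1 and $l=2,4,\dots$ in Case 2.

Fix a small $\eta>0$. Take $C_0$ from Lemma 2, and take $T,\chi,B,M$ from Lemma 4 with $\eta'=\eta$. Let $\mathcal C$ be the set of measures on $\mathcal F(T,B)$ with mass at most $M$, $P\ge A-\eta$ and $Q\le1+\eta$. For large $N$, every $F$ satisfying (2.3) and (2.8) has $\Pi_F\in\mathcal C$. If $\mathcal C$ is empty, the test of Lemma 2 already gives $b_N(A)\le\eta$. So we assume that it is not.

The set $\mathcal C$ is convex. It is weakly compact, because $\|f\|_p$ is continuous and $\|f^{(m)}\|_q$ is lower semicontinuous on $\mathcal F(T,B)$. The kernel defining $\mathcal E$ is continuous, so $\mathcal E$ attains its minimum $\kappa^2$ on $\mathcal C$ at some $\Pi_*$. Differentiating along the segment from $\Pi_*$ to $\Pi$, we get

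$$\mathcal E(\Pi,\Pi_*)\ge\kappa^2\qquad\text{for all }\Pi\in\mathcal C. \tag{2.12}$$

In Case 1 the mixture $\Pi_*$ is packable. Hence in both cases (1.2) gives

$$\kappa\ge u_\eta:=\Big(\frac{A-\eta}{K(1+\eta)^\gamma}\Big)^{1/\delta}.$$

Let $\mathcal E^{(r)}$ be the form obtained by replacing $\Theta$ with $\theta_r$. In Case 1 take $r=2$. In Case 2 the inner products and the masses are bounded on $\mathcal C$, so $\mathcal E^{(r)}\to\mathcal E$ uniformly there. By (2.12), we can thus fix $r$ with

$$\mathcal E^{(r)}(\Pi,\Pi_*)\ge(1-\eta)\kappa^2\qquad\text{for all }\Pi\in\mathcal C.$$

We now define the statistic $S$. Let $\nu$ be the image of $T^{-1}dt\,ds\,\Pi_*(df)$, where $0\le t\le N-T$ and $|s|\le T$, under

$$(t,s,f)\mapsto\varphi=\tau_t(\chi\cdot\tau_sf).$$

Then $\langle F,\varphi\rangle=\langle F_t,\tau_sf\rangle$. Let $F$ satisfy (2.3) and (2.8). Since $\theta_r\ge0$, we may restrict $t$ to $G$ when bounding $\mu$ from below. With (2.4) this gives

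$$\mu\ge a^2V\,\mathcal E^{(r)}(\Pi_F,\Pi_*)\ge(1-\eta)\kappa^2N^{1/2}. \tag{2.13}$$

Next we show that the cut-off does not increase the null variance. We have

$$\int\varphi^{\otimes l}(x)\,d\nu=\Gamma_l^{\Pi_*}(x)\cdot\frac1T\int_0^{N-T}\prod_{i=1}^l\chi(x_i-t)\,dt .$$

The last factor lies in $[0,1]$ and vanishes unless $x_1\in[0,N]$. So (2.6) and (2.11) give $E(S^0)^2\le\kappa^2N$.

The variable $S^0$ is the integral over $[0,N-T]$ of a stationary $T$-dependent process with all moments finite. The central limit theorem for finitely dependent stationary sequences [7] shows that $N^{-1/2}S^0$ converges in law to $N(0,v^2)$, where $v^2=\lim E(S^0)^2/N\le\kappa^2$. The term $l=2$ shows that $v>0$, because $\Gamma_2^{\Pi_*}$ is continuous and positive on the diagonal.

Split $\nu$ according to the integer part of $t$. By Lemma 1 and (2.13),

$$S=S^0+\mu(1+o_P(1)),\qquad\mu\ge(1-\eta)u_\eta vN^{1/2},$$

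uniformly over all $F$ satisfying (2.3) and (2.8).

We reject if the test of Lemma 2 rejects or if $S>z_{\alpha-2\eta}\,vN^{1/2}$. The level is at most $\alpha-\eta+o(1)$, and therefore

$$\limsup b_N(A)\le\max\big\{\eta,\ \Phi\big(z_{\alpha-2\eta}-(1-\eta)u_\eta\big)\big\}.$$

Letting $\eta\to0$ proves (2.5). ∎

In Case 3 we need a different compactness argument, because at $p=p_2$ bumps of very different widths can contribute at the same time. A *$k$-window* is a union of at most $k$ consecutive cells of one level, whose cells have length at least $1/k$.

**LEMMA 5.** *Consider Case 3, and let $k=k_N\to\infty$. Suppose that $F=F_N$ satisfies $\|F^{(m)}\|_q\le1$ and that, for every $k$-window $U$ of any level $j$,*

$$\|\pi_jF\|_{L_2(U)}\le\begin{cases}2/k&\text{if }U\text{ contains }0\text{ or }N,\\ 1+2/k&\text{otherwise.}\end{cases} \tag{2.14}$$

*Then $\limsup\|F\|_p\le K$.*

*Proof.* By (2.7) and (2.14) at level $0$, we have $\|F\|_\infty\le C$. Fix $1<s<q$ and extend $F^{(m)}$ by zero. Let $\Lambda^s$ be the uncentered Hardy–Littlewood maximal function of $|F^{(m)}|^s$. The maximal theorem gives $\|\Lambda\|_q\le C$. For $\eta>0$ put

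$$\Omega=\{x\in[0,N]:\ |F(x)|\ge N^{-1/2},\ |F(x)|^{2m+1}\ge\eta\Lambda(x)\}.$$

Since $p\ge(2m+1)q>2$,

$$\int_{[0,N]\setminus\Omega}|F|^p\le N^{1-p/2}+C\eta^q, \tag{2.15}$$

with $C$ independent of $\eta$. We show in four steps that $\int_\Omega|F|^p\le(K+\eta)^p$ for large $N$.

*Step 1: compactness.* For $x\in\Omega$ put $\ell_x=F(x)^{-2}$, so that $C^{-1}\le\ell_x\le N$. Define

$$f_x(y)=\ell_x^{1/2}F(x+\ell_xy).$$

Its domain $I_x$ contains $0$ and has length at least one, and $|f_x(0)|=1$. This change of scale preserves $L_2$-norms. By the definition of $\Omega$, the average of $|f_x^{(m)}|^s$ over any interval containing $0$ is at most $\eta^{-s}$.

Fix $T\ge1$ and $0<h\le1$, and take the level whose cells have length in $(h\ell_x/2,h\ell_x]$. For large $N$, the cells meeting $[x-T\ell_x,x+T\ell_x]$ form a $k$-window. So (2.7) and (2.14) give

$$\|f_x\|_{L_2(I_x\cap[-T,T])}\le1+2/k+C_Th^{m-1/s}.$$

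The term $1$ can be omitted if $I_x$ has an endpoint in $[-T,T]$. As $h$ is arbitrary, this norm is at most $1+o(1)$, and it is $o(1)$ in the endpoint case, uniformly in $x$.

By (2.1), the $f_x$ are bounded in $W^{m,s}(I_x\cap[-T,T])$, and hence equicontinuous. Since $|f_x(0)|=1$, the endpoint case cannot occur for large $N$. Therefore every sequence of functions $f_x$ with $N\to\infty$ has a subsequence converging locally uniformly on $\mathbb R$ to some $f$ with $|f(0)|=1$ and $\|f\|_2\le1$.

*Step 2: a local inequality.* For $H\ge1$ let

$$\Delta(x,H)=\{t:\ |t-x|\le H\ell_x,\quad H^{-1}\le\ell_x^{m+1/2}|F^{(m)}(t)|\le H\}.$$

We claim that for every $T\ge1$ there is an $H$ such that, for large $N$ and all $x\in\Omega$,

$$\|F\|_{L_p[x-T\ell_x,\,x+T\ell_x]}\le(K+\eta)\,\|F^{(m)}\|_{L_q(\Delta(x,H))}^\gamma . \tag{2.16}$$

Both sides scale alike on passing to $f_x$, because $\gamma(m+1/2-1/q)=1/2-1/p$. If the claim fails, Step 1 provides $H_i\to\infty$ and rescaled functions $f_i\to f$ such that

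$$\|f_i\|_{L_p[-T,T]}>(K+\eta)\|v_i\|_q^\gamma,\qquad v_i=f_i^{(m)}\,\mathbf 1\{|y|\le H_i,\ H_i^{-1}\le|f_i^{(m)}|\le H_i\}.$$

In particular, the $v_i$ are bounded in $L_q(\mathbb R)$. On each bounded interval we eventually have

$$|f_i^{(m)}-v_i|\le H_i^{-1}+H_i^{1-s}|f_i^{(m)}|^s,$$

and the right side tends to zero in $L_1$. Hence $v_i\to f^{(m)}$ as distributions, and $\|f^{(m)}\|_q\le\liminf\|v_i\|_q$. It follows that $\|f\|_p\ge(K+\eta)\|f^{(m)}\|_q^\gamma$. This contradicts (1.3), since $f\ne0$ and $\|f\|_2\le1$.

*Step 3: counting nearby bumps.* For $x,x'\in\Omega$, let $d(x,x')$ be the hyperbolic distance between $(x,\ell_x)$ and $(x',\ell_{x'})$ in the upper half-plane. A bound on $d(x,x')$ is equivalent to bounds on $|\log(\ell_{x'}/\ell_x)|$ and $|x-x'|/\ell_x$.

By equicontinuity, there is a $c\in(0,1]$ such that $1/2\le|f_x|\le2$ on $[-c,c]$ for large $N$ and all $x\in\Omega$. So the integral of $F^2$ over $[x-c\ell_x,x+c\ell_x]$ is at least $c/2$. If two such intervals meet, then $1/16\le\ell_{x'}/\ell_x\le16$ and $|x-x'|\le17\ell_x$. In that case $d(x,x')\le D_1$ for an absolute constant $D_1>0$.

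Put $J=\lceil4/c\rceil$. The $L_2$-bound of Step 1 now gives the following for every fixed $D$ and large $N$: among the points of $\Omega$ within distance $D$ of a given $x\in\Omega$, at most $J$ can have mutual distances greater than $D_1$. Note that $J$ does not depend on $D$.

*Step 4: a covering.* Given $D_i$, make three choices in turn.

- Choose $T_i\ge1$ so that $d(x,x')\le D_i$ implies $|x-x'|\le T_i\ell_x$.
- Choose $H_i$, nondecreasing in $i$, so that (2.16) holds with $T_i$ and $H_i$.
- Choose $D_{i+1}>2D_i$ so that $d(x,x')>D_{i+1}$ implies $\Delta(x,H_i)\cap\Delta(x',H_i)=\emptyset$.

The last choice is possible because a common point forces $H_i^{-2}\le(\ell_{x'}/\ell_x)^{m+1/2}\le H_i^2$ and $|x-x'|\le H_i(\ell_x+\ell_{x'})$.

For large $N$, every $x\in\Omega$ has an index $i=i(x)\le2J+1$ for which the ring

$$\{x'\in\Omega:\ D_i<d(x,x')\le D_{i+1}\}$$

is empty. Otherwise the rings of odd index would supply $J+1$ points contradicting Step 3.

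Select $x_1\in\Omega$ with $i(x_1)$ maximal, and delete all points within distance $D_{i(x_1)}$ of it. Repeat this on the remaining set. For $j<j'$ the selected points satisfy

$$i(x_{j'})\le i(x_j),\qquad d(x_j,x_{j'})>D_{i(x_j)+1}.$$

They are separated and lie in a compact part of the half-plane, so the process stops. The intervals $|t-x_j|\le T_{i(x_j)}\ell_{x_j}$ cover $\Omega$, and the sets $\Delta_j=\Delta(x_j,H_{i(x_j)})$ are disjoint. The condition $p\ge p_2$ is equivalent to $\gamma p\ge q$. Hence (2.16) gives

$$\int_\Omega|F|^p\le(K+\eta)^p\sum_j\|F^{(m)}\|_{L_q(\Delta_j)}^{\gamma p}\le(K+\eta)^p .$$

Add (2.15) and let $\eta\to0$. ∎

*Proof of Theorem 3.* Let $A>K$. For each $k$-window $U$, take the Euclidean norm of the coefficients $Y(\varphi)$ of the at most $mk$ basis functions belonging to its cells. Reject if this norm exceeds $(1+1/k)a$ for some $U$, or if it exceeds $a/k$ for some $U$ containing $0$ or $N$.

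For fixed $k$ there are $O(N)$ windows, and $O(\log N)$ of them contain an endpoint. Since $a^2=2\log N$, chi-square tail bounds show that the level is at most

$$N^{1-(1+1/k)^2+o(1)}+N^{-1/k^2+o(1)}\to0 .$$

If (2.14) fails, the type II error is at most the probability that a chi-square variable with $mk$ degrees of freedom exceeds $a^2/k^2$. This also tends to zero. Both conclusions persist if $k=k_N\to\infty$ slowly enough. By Lemma 5, for large $N$ every $F$ satisfying (2.3) violates (2.14). Thus $b_N(A)\to0$.

Let $A<K$. By (2.2) with $s=2$, the best constant in (1.3) is approached by functions of compact support. After scaling, we find $f\in\mathcal F(T,1)$ with $\|f\|_2<1$ and $\|f\|_p>A$. Let $F$ be chosen uniformly from $M=\lfloor N/T\rfloor$ disjoint translates of $f$. Under the null hypothesis the likelihood ratio is

$$L=\frac1M\sum_{i=1}^M\exp(vZ_i-v^2/2),\qquad v^2=2\|f\|_2^2\log N,$$

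with independent standard normal $Z_i$. For $0<s\le1$, the von Bahr–Esseen inequality gives

$$E|L-1|^{1+s}\le CN^{-s+s(1+s)\|f\|_2^2}.$$

This tends to zero if $s$ is small. Hence $\liminf b_N(A)\ge1-\alpha$. The test that ignores the data gives $b_N(A)\le1-\alpha$. ∎

*Proof of the Proposition.* Given a packable $\Pi$, carry out the slot construction of Lemma 3 on the whole line. This yields $X\in\mathcal X$ with $P_X=P(\Pi)$, $Q_X=Q(\Pi)$ and $r_X(t)=\Gamma_2^\Pi(0,t)$. By (2.11), $\frac12\int r_X^2=\mathcal E_1(\Pi)$.

Conversely, let $X\in\mathcal X$, and let $\Pi$ be $1/T$ times the law of $\chi X$. Then $\Pi$ is packable and $P(\Pi)^p\ge(1-2\eta)P_X^p$. By (2.2), $Q(\Pi)\le(1+\eta)Q_X+O(T^{-m})$. Also $|\Gamma_2^\Pi(0,t)|\le|r_X(t)|$. Letting $T\to\infty$ and then $\eta\to0$ proves (1.4).

Now let $q=2$. Rescale $X$ so that $EX(0)^2=Q_X=1$, and let $\psi$ be its spectral density. Then

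$$\int\psi=\int\omega^{2m}\psi=1,\qquad\frac12\int r_X^2=\pi\int\psi^2 .$$

The probability density $\psi_*(\omega)=c\,(1-\omega^{2m}/(4m+1))_+$ has the same two moments. As in [5],

$$\int\psi\psi_*\ge c\int\Big(1-\frac{\omega^{2m}}{4m+1}\Big)\psi=\int\psi_*^2 .$$

The Cauchy–Schwarz inequality gives

$$\frac12\int r_X^2\ge\pi\int\psi_*^2=\frac{\pi(2m+1)}{(4m+1)^{1+1/(2m)}} .$$

Since $P_X\le1$, we get $K_1\le K_*$. The process $X(t)=\sqrt2\cos(\omega t+U)$, where $\omega$ has density $\psi_*$ and is independent of $U$, gives the lower bound in (1.5).

Suppose finally that $K_1=K_*$. Along a normalized maximizing sequence, $P_X\to1$ and $\int r_X^2$ stays bounded. For $p<2$ there is a $c_p>0$ such that

$$\tfrac p2x^2+1-\tfrac p2-x^p\ge c_p(x-1)^2,\qquad x\ge0 .$$

Hence $|X(0)|\to1$ in $L_2$. With $h(x)=\max(-1,\min(1,2x))$, it follows that $X(0)-h(X(0))\to0$ in $L_2$. Since $\int\omega^2\psi\le1$, we also have

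$$E|h(X(t))-h(X(0))|\le2|t|\,\Pr\{|X(0)|\le1/2\}^{1/2}\to0 .$$

Thus $r_X(t)\to1$ for every $t$. By Fatou's lemma $\int r_X^2\to\infty$, which is a contradiction. ∎
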